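# $f$-GANs Recover the Clean Sample Mean at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2020) proved that $f$-GANs with two-layer sigmoid discriminators estimate a $p$-dimensional Gaussian mean to Euclidean error $O(\sqrt{p/n}+\epsilon)$ when an $\epsilon$ fraction of the data is contaminated. We show that, after one penalty is placed on the discriminator, the same GANs recover the sample mean of the *uncorrupted* data to error of order
$$\epsilon\sqrt{\log\big(e+p/(n\epsilon^2)\big)}+\sqrt{\epsilon p/n}.$$
The estimator does not know $\epsilon$, and the corruption may be adaptive. This implies the earlier rate, with leading constant arbitrarily close to one, and controls the error in all norms at once. We prove a matching lower bound for all estimators, including the logarithm. We also determine the minimax error in the worst fixed direction under adaptive contamination, and show that the penalized $f$-GAN attains it. The upper bound extends to sparse means and to unknown covariance, where it is dimension-free.

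## 1 Introduction

In the contamination model of Huber (1964), one observes independent vectors
$$X_i\sim(1-\epsilon)\mathcal N(\theta,I_p)+\epsilon\mathbb H,\qquad i=1,\dots,n,\tag{1}$$
with $\mathbb H$ unknown, and wishes to recover $\theta$. The minimax Euclidean error has order $\sqrt{p/n}+\epsilon$ (Chen et al., 2018). Gao et al. (2019) showed that two kinds of generative adversarial network (GAN) reach this rate. The main theorem of Wu et al. (2020) extends their result to the $f$-GAN family: with probability $1-\delta$,
$$\|\hat\theta_n-\theta\|\lesssim\sqrt{p/n}+\epsilon+\sqrt{\log(1/\delta)/n}.\tag{2}$$
Other work on robust GANs treats scatter matrices (Gao et al., 2020), spline discriminators (Wang and Tan, 2021) and nonparametric families (Zhu et al., 2022).

Although (2) is minimax, it gives up much of what clean data would provide. Let $\bar Y$ be the sample mean before corruption. Its Euclidean error is about $\sqrt{p/n}$, but its error in any fixed direction is only $1/\sqrt n$. In contrast, (2) allows a large multiple of $\sqrt{p/n}$ to fall on one coordinate, even when there is a single outlier. A bound on $\|\hat\theta_n-\bar Y\|$ is more informative, since it transfers every guarantee of $\bar Y$ to $\hat\theta_n$.

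The closest results concern estimators other than GANs. Dalalyan and Minasyan (2022) obtain leading constant one on $\sqrt{p/n}$, with a remainder of order $\epsilon\sqrt{\log(1/\epsilon)}+\sqrt\epsilon\,(p/n)^{1/4}$. Chen et al. (2026) pose the problem of robustly estimating $\bar Y$ and, for known $\epsilon$, achieve $\epsilon+\sqrt{\epsilon p/n}$ up to logarithmic factors. Iverson et al. (2026) prove a lower bound of order $\epsilon+\sqrt{\epsilon p/n}$ for the related notion of empirical sensitivity. Because of their logarithms, neither upper bound implies (2). We find the exact order, and attain it with an $f$-GAN.

Our contributions are the following.

- With the divergences and networks of Wu et al. (2020), a penalized $f$-GAN satisfies $\|\hat\theta_n-\bar Y\|\lesssim B_p(\epsilon)$, where
$$B_d(\epsilon):=\epsilon\sqrt{\log\Big(e+\frac d{n\epsilon^2}\Big)}+\sqrt{\frac{\epsilon d}n}.\tag{3}$$
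This holds simultaneously for all corruption levels up to any fixed $\bar\epsilon<1/2$ (Theorem 1).
- No estimator approximates $\bar Y$ to a smaller order, even in Huber's model (Theorem 2).
- Under adaptive contamination, the minimax error in the worst fixed direction has order $n^{-1/2}+B_p(\epsilon)$. The same holds in Huber's model when $\epsilon\ge p/n$ or $p\le\sqrt n$ (Theorem 3).
- In the upper bound, $p$ can be replaced by a sparse dimension, or by a bound on the trace of an unknown covariance matrix (Theorem 4).

The appendix contains all proofs.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. We fix $\bar\epsilon<1/2$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\bar\epsilon$ and on the functions $f,g$ of Section 3, but on nothing else.

Let $Y_1,\dots,Y_n$ be i.i.d. $\mathcal N(\theta,I_p)$, with sample mean $\bar Y$ and empirical distribution $\hat{\mathbb P}_n$. We observe $X_1,\dots,X_n$, with empirical distribution $\hat{\mathbb Q}_n$, where $X_i=Y_i$ outside a set $S$ of indices. We use three notions of corruption.

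- $X$ is an *$\epsilon$-corruption* of $Y$ if $|S|\le\epsilon n$.
- Under *Huber contamination of level $\epsilon$*, each index enters $S$ independently with some common probability at most $\epsilon$. The new points are i.i.d. from some $\mathbb H$, and both they and $S$ are independent of $Y$. This realizes (1).
- Under *adaptive contamination of level $\epsilon$*, the set $S$ and the new points may depend on $Y$ and $\theta$. We require only that $|S|$ be stochastically dominated by $\mathrm{Bin}(n,\epsilon)$ (cf. Diakonikolas et al., 2016). This includes Huber contamination.

The function $B_d$ is increasing and $B_d(x)/x$ is decreasing, so $B_d$ is subadditive. Since $\log(e+y^2)\le2(1+y)$ for $y\ge0$, we have, for $d\le n$,
$$x\le B_d(x)\lesssim x+\sqrt{x\sqrt{d/n}}\lesssim x+\sqrt{d/n}.\tag{4}$$

## 3 $f$-GAN

Let $f$ be convex with $f(1)=0$, let $f^\star$ be its conjugate, and let $g$ be the output activation. We keep both assumptions of Wu et al. (2020).

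**Assumption 1.** *The discriminators are $g\circ V$, where $V$ ranges over*
$$\mathcal V_\kappa=\Big\{x\mapsto\sum_{j=1}^\ell w_j\sigma(u_j^\top x+b_j):\ \|w\|_1\le\kappa\Big\},$$
*$\kappa>0$, and $\sigma(x)=1/(1+e^{-x})$.*

**Assumption 2.** *The functions $g$ and $f^\star$ are $C^2$ near $0$ and $g(0)$ respectively, $g'>0$, and $g(0)\in\partial f(1)$.*

These cover the KL, reverse KL, Hellinger, Jensen–Shannon and total variation GANs.

We now define the penalty. For a generator distribution $\mathbb P$, a unit vector $v$ and a function $h:\mathbb R\to\mathbb R$, set
$$\omega_{\mathbb P}(h,v)=\lambda\inf_{a\in\mathbb R}\Big(\mathbf E_{W\sim\mathbb P}\,|h'(v^\top W)-a|^4\Big)^{1/4}+\lambda^2\|h''\|_\infty.\tag{5}$$
Partitioning the hidden units into blocks with parallel weights $u_j$ expresses a network as $V(x)=\sum_kh_k(v_k^\top x)$. Let $\Omega_{\mathbb P}(V)$ be the minimum of $\sum_k\omega_{\mathbb P}(h_k,v_k)$ over such partitions. The estimator is
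$$\hat\theta_n=\operatorname*{argmin}_{\eta\in\mathbb R^p}\ \sup_{V\in\mathcal V_\kappa}\Big\{\mathbf E_{\hat{\mathbb Q}_n}g(V)-\mathbf E_{\mathcal N(\eta,I_p)}f^\star(g(V))-g'(0)\,\Omega_{\mathcal N(\eta,I_p)}(V)\Big\}.\tag{6}$$
Any measurable choice whose objective is within $\kappa^2$ of the infimum will do.

Setting $\lambda=0$ gives the estimator of Wu et al. (2020). Like the penalty of Gulrajani et al. (2017), (5) acts on the discriminator's gradient. It charges only for variation of the gradient, so it vanishes on linear functions.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\ell\ge36\log^2n$, and let $\lambda=K\sqrt{p/n}$ for a suitable absolute constant $K$. Suppose that $p\le cn$ and $\kappa\le c$. With probability at least $1-e^{-p}$ over $Y$, for every $\epsilon\in[1/n,\bar\epsilon]$ and every $\epsilon$-corruption $X$ of $Y$,*
$$\|\hat\theta_n-\bar Y\|\le C\,B_p(\epsilon+\kappa).\tag{7}$$
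*For each $\delta\ge e^{-cn}$, the same holds with probability at least $1-\delta$ after adding $C\sqrt{\log(1/\delta)/n}$ to the right side.*

The choice $\kappa=1/n$ gives the bound $CB_p(\epsilon)$, and requires knowledge of neither $\epsilon$ nor $\delta$.

**Corollary 1.** *In the setting of Theorem 1, consider adaptive contamination of level $\epsilon\in[1/n,\bar\epsilon]$, and let $e^{-cn}\le\delta\le1/2$. With probability at least $1-\delta$, every seminorm $\mathsf N$ on $\mathbb R^p$ satisfies*
$$\mathsf N(\hat\theta_n-\theta)\le\mathsf N(\bar Y-\theta)+C\Big(\max_{\|x\|\le1}\mathsf N(x)\Big)\Big(B_p(\epsilon+\kappa)+\sqrt{\tfrac{\log(1/\delta)}n}\Big).$$

For the Euclidean norm, Gaussian concentration and (4) give, with probability $1-2\delta$ and for all $a\in(0,1]$,
$$\|\hat\theta_n-\theta\|\le(1+a)\sqrt{\frac pn}+\frac{C(\epsilon+\kappa)}a+C\sqrt{\frac{\log(1/\delta)}n}.\tag{8}$$
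This yields (2) throughout the range $\kappa\lesssim\sqrt{p/n}+\epsilon\le c$ of Wu et al. (2020).

With $\kappa=1/n$ and $p\to\infty$, the error is at most $(1+o_P(1))\sqrt{p/n}$ as soon as $\epsilon^2=o(p/n)$. The corresponding efficiency result of Dalalyan and Minasyan (2022), stated in mean square, needs $\epsilon^2\log(1/\epsilon)=o(p/n)$. In the maximum norm, the same estimator has error $O_P\big(\sqrt{\log(ep)/n}+B_p(\epsilon)\big)$. Unlike the procedures of Depersin and Lecué (2021), it is not given the norm.

The proof has two ingredients. First, when the generator is centered at $\bar Y$, the penalty cancels the whole sampling error of every network. Only the contamination then contributes to the objective. Second, a network can imitate Huber's clipped linear score at any clipping level $\tau$, at a small penalty. This gives, up to negligible terms,
$$\|\hat\theta_n-\bar Y\|\lesssim\epsilon\tau+\lambda e^{-c\tau^2}+\lambda^2/\tau .$$
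The bound holds for all large $\tau$ at once, which is why no tuning to $\epsilon$ is needed.

## 4 Lower Bounds

Every term of (3) is necessary, already for i.i.d. outliers.

**Theorem 2.** *Let $1/n\le\epsilon\le1/2$. For every estimator $T$, there are a mean $\theta$ and a Huber contamination of level $\epsilon$ under which*
$$\Pr\big(\|T-\bar Y\|>c\,B_p(\epsilon)\big)>1/100 .$$

One might hope to estimate $\theta$ better in each direction by not following $\bar Y$. To examine this, define the directional risk
$$R(T)=\sup_{\|\theta\|\le1}\ \sup_{\text{contamination}}\ \sup_{\|u\|=1}\ \Big(\mathbf E\,\big(u^\top(T-\theta)\big)^2\Big)^{1/2}.$$
We bound $\theta$ because the entire sample may be replaced with positive probability.

**Theorem 3.** *Let $1/n\le\epsilon\le\bar\epsilon$ and $p\le cn$. Under adaptive contamination of level $\epsilon$,*
$$\inf_TR(T)\asymp n^{-1/2}+B_p(\epsilon).\tag{9}$$
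*The rate is attained by $\hat\theta_n\mathbf 1\{\|\hat\theta_n\|\le C\}$, with $\hat\theta_n$ as in Theorem 1 and $\kappa=1/n$. Under Huber contamination of level $\epsilon$,*
$$\inf_TR(T)\gtrsim n^{-1/2}+\epsilon\sqrt{\log\big(e+p/(n\epsilon^2)\big)},$$
*so (9) also holds in that model whenever $\epsilon\ge p/n$ or $p\le\sqrt n$.*

If $u$ is given in advance, the median of the $u^\top X_i$ has error $O_P(n^{-1/2}+\epsilon)$. Theorem 3 gives the price of serving all directions with one estimate. At $\epsilon=n^{-1/2}$, this price is a factor of order at least $\sqrt{\log p}$, even in Huber's model. He and Simpson (1993) found a related dependence on dimension in the asymptotic bias of locally linear estimators. Theorem 3 places no restriction on the estimator.

## 5 Adaptation to Other Settings

Both extensions considered by Wu et al. (2020) follow from one statement. Let the clean data be $\mathcal N(\theta,\Sigma)$, where $\Sigma$ belongs to a known set $\mathcal G$ of covariance matrices of spectral norm at most one. Let $\mathcal U$ be a nonempty compact symmetric set of unit vectors, and put $\|x\|_{\mathcal U}=\max_{v\in\mathcal U}v^\top x$.

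In (6), minimize over generators $\mathcal N(\eta,\Gamma)$ with $\eta\in\mathbb R^p$ and $\Gamma\in\mathcal G$, and restrict each $u_j$ to be a multiple of a vector in $\mathcal U$.

**Theorem 4.** *Let $d\ge\max\{1,(\mathbf E\|Y_1-\theta\|_{\mathcal U})^2\}$. For this estimator, Theorem 1 holds with $p$ replaced by $d$ throughout and $\|\cdot\|$ replaced by $\|\cdot\|_{\mathcal U}$.*

We take $\kappa=1/n$ in the two applications.

### 5.1 Adaptation to Sparsity

Suppose $\|\theta\|_0\le s$. Let $\mathcal U$ consist of the $2s$-sparse unit vectors, so that $d=Cs\log(ep/s)$ is admissible. Let $\tilde\theta$ keep the $s$ entries of $\hat\theta_n$ that are largest in magnitude.

On the union of the supports of $\theta$ and $\tilde\theta$, the vector $\tilde\theta$ is at least as close to $\hat\theta_n$ as $\theta$ is. Hence $\|\tilde\theta-\theta\|\le2\|\hat\theta_n-\theta\|_{\mathcal U}$, which gives the rate $\sqrt{s\log(ep/s)/n}+\epsilon$ of Wu et al. (2020, Theorem 5). We also obtain the entrywise bound
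$$\|\hat\theta_n-\theta\|_\infty\le\|\bar Y-\theta\|_\infty+CB_d(\epsilon).$$

### 5.2 Adaptation to Unknown Covariance

Let $\mathcal U$ be the unit sphere, let $\mathcal G$ contain all covariance matrices with $\|\Gamma\|_2\le1$, and let $d\ge1$ be a known bound on $\operatorname{tr}\Sigma$. With probability $1-2\delta$,
$$\|\hat\theta_n-\theta\|\le\sqrt{\operatorname{tr}\Sigma/n}+CB_d(\epsilon)+C\sqrt{\log(1/\delta)/n}.$$
The bound of Wu et al. (2020, Theorem 7) depends on $p$, whereas here $p$ may exceed $n$. Minasyan and Zhivotovskiy (2023) obtained the optimal dimension-free Euclidean rate, up to a constant factor, by a different method. Theorem 4 adds the leading constant and the comparison with $\bar Y$.

## 6 Concluding Remarks

A penalty on the nonlinearity of the discriminator turns the minimax guarantee for $f$-GANs into an optimal comparison with the clean sample mean. Three questions remain.

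**Computation.** Our results concern near-global solutions of (6), and we give no efficient algorithm. The low-degree lower bounds of Chen et al. (2026) suggest that none attains (7) in all regimes.

**Very few i.i.d. outliers.** When $\epsilon<p/n$ and $p>\sqrt n$, Theorem 2 is still sharp, but we have not determined the directional risk in Huber's model.

**The unpenalized estimator.** We do not know whether (7) holds for $\lambda=0$.

## A Technical Lemmas

All constants in this section are absolute. The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$. We write $\|\cdot\|_{L^4}$ and $\|\cdot\|_{\psi_2}$ for the $L^4$ and sub-Gaussian norms.

**Lemma 1.** *There is a set $A\subset\mathbb R^n$ of standard Gaussian measure at least $1/2$ such that, for all $y\in A$ and all $q\in C^1(\mathbb R)$ with bounded derivative,*
$$\Big|\frac1n\sum_iq(y_i)-\mathbf Eq(Z)\Big|\le\frac C{\sqrt n}\,\|q'(Z)\|_{L^4}.$$

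*Proof.* Let $F_y$ be the empirical distribution function of $y$, and put $I(y)=\int|F_y-\Phi|^{4/3}\phi^{-1/3}$. By integration by parts and Hölder's inequality, the left side equals
$$\Big|\int q'\,(F_y-\Phi)\Big|\le\|q'(Z)\|_{L^4}\,I(y)^{3/4}.$$
For standard Gaussian $y$, Jensen's inequality gives
$$\mathbf EI(y)\le n^{-2/3}\int\big(\Phi(1-\Phi)\big)^{2/3}\phi^{-1/3}.$$
The integrand is $O(e^{-x^2/6})$, so the integral is finite. Take $A=\{I\le2\mathbf EI\}$. □

The next lemma uses the conditioning argument of Schechtman (2006). It also uses the following consequence of Talagrand's majorizing measure theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

Let $\mathcal T$ be a compact subset of the unit ball containing $0$, with Gaussian width $w(\mathcal T)=\mathbf E_{z\sim\mathcal N(0,I_p)}\sup_{a\in\mathcal T}a^\top z$. If a continuous process satisfies $\zeta_0=0$ and $\|\zeta_a-\zeta_b\|_{\psi_2}\lesssim\|a-b\|$, then
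$$\sup_{a\in\mathcal T}|\zeta_a|\lesssim w(\mathcal T)+\sqrt t\quad\text{with probability at least }1-2e^{-t}.\tag{10}$$

**Lemma 2.** *Let $G$ be an $n\times p$ standard Gaussian matrix, let $A$ and $\mathcal T$ be as above, and let $t>0$. With probability at least $1-2e^{-t}$, for every $a\in\mathcal T$ there is $y\in A$ with*
$$\big\|Ga-\|a\|y\big\|\le C\big(w(\mathcal T)+\sqrt t\big).$$

*Proof.* Let $F(x)=\operatorname{dist}(x,A)$. Put $\zeta_0=0$ and $\zeta_a=\|a\|F(G\bar a)$, where $\bar a=a/\|a\|$. The function $F$ is 1-Lipschitz and has Gaussian median zero, so $\|F(G\bar a)\|_{\psi_2}\lesssim1$.

The vectors $U=G(\bar a+\bar b)/2$ and $W=G(\bar a-\bar b)/2$ are independent, because $\bar a+\bar b\perp\bar a-\bar b$. Given $U$, the difference
$$F(G\bar a)-F(G\bar b)=F(U+W)-F(U-W)$$
is an odd 2-Lipschitz function of $W$. It therefore has mean zero, and Gaussian concentration bounds its $\psi_2$ norm by $C\|\bar a-\bar b\|$.

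For $0<\|b\|\le\|a\|$ we have $\|b\|\,\|\bar a-\bar b\|\le\|a-b\|$ and
$$\zeta_a-\zeta_b=\|b\|\big(F(G\bar a)-F(G\bar b)\big)+(\|a\|-\|b\|)F(G\bar a).$$
Thus $\|\zeta_a-\zeta_b\|_{\psi_2}\lesssim\|a-b\|$, and this also holds for $b=0$. Apply (10). □

We now work in the setting of Theorem 4, with $\lambda=K\sqrt{d/n}$. Put $\bar{\mathbb P}=\mathcal N(\bar Y,\Sigma)$. Call the sample $Y$ *good* if $\|\bar Y-\theta\|_{\mathcal U}\le\lambda$ and
$$\big|\mathbf E_{\hat{\mathbb P}_n}h(v^\top W)-\mathbf E_{\bar{\mathbb P}}h(v^\top W)\big|\le\omega_{\bar{\mathbb P}}(h,v)\tag{11}$$
for all $v\in\mathcal U$ and all $h\in C^2(\mathbb R)$ with $h'$ and $h''$ bounded.

Inequality (11) is in the spirit of uniform Wasserstein bounds for marginals (Bartl and Mendelson, 2022), and of the link between Wasserstein balls and gradient penalties (Gao et al., 2024).

**Lemma 3.** *For a suitable absolute constant $K$, the sample is good with probability at least $1-e^{-d}$.*

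*Proof.* Write $Y_i=\theta+\Sigma^{1/2}G_i$, where the $G_i$ are the rows of $G$. Gaussian concentration gives
$$\|\bar Y-\theta\|_{\mathcal U}\le(\sqrt d+\sqrt{2t})/\sqrt n\quad\text{with probability at least }1-e^{-t}.\tag{12}$$
Apply (12) and Lemma 2 with $t=d+2$ and $\mathcal T=\Sigma^{1/2}\mathcal U\cup\{0\}$, whose width is at most $\sqrt d$. With probability at least $1-e^{-d}$, every $v\in\mathcal U$ then admits a representation
$$v^\top(Y_i-\bar Y)=ry_i+e_i,\qquad r=\|\Sigma^{1/2}v\|\le1,\quad y\in A,\quad\frac1n\sum_ie_i^2\le\nu^2,$$
where $\nu=C_0\sqrt{d/n}$. Enlarge $C_0$ so that $\nu$ also exceeds the bound in (12) and the factor $C/\sqrt n$ in Lemma 1. Set $K=2C_0$, so that $\lambda=2\nu$.

Fix $h$ and $a\in\mathbb R$, and let $k(x)=h(v^\top\bar Y+x)-ax$. The residuals $Y_i-\bar Y$ sum to zero, so the left side of (11) equals
$$\Big|\frac1n\sum_ik(ry_i+e_i)-\mathbf Ek(rZ)\Big|.$$
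Put $M_1=\|k'(rZ)\|_{L^4}$ and $M_2=\|h''\|_\infty$. Lemma 1, applied to $k(r\,\cdot)$ and to $k'(r\,\cdot)^2$, gives
$$\Big|\frac1n\sum_ik(ry_i)-\mathbf Ek(rZ)\Big|\le\nu M_1,\qquad\frac1n\sum_ik'(ry_i)^2\le M_1^2+2\nu M_1M_2\le(M_1+\nu M_2)^2.$$
By Taylor's formula and the Cauchy–Schwarz inequality,
$$\Big|\frac1n\sum_i\big(k(ry_i+e_i)-k(ry_i)\big)\Big|\le\nu(M_1+\nu M_2)+\tfrac12\nu^2M_2.$$
The total is at most $2\nu M_1+\frac32\nu^2M_2\le\lambda M_1+\lambda^2M_2$. Taking the infimum over $a$ proves (11). □

Next we build a smooth version of Huber's score from sigmoids.

**Lemma 4.** *For each integer $m\ge1$ there is a sigmoid network $\psi$ on $\mathbb R$, with fewer than $4m^2$ units and nonnegative outer weights summing to $3$, such that $\psi-3/2$ is odd and*
$$0\le\psi'\le C,\qquad|\psi''|\le C,\qquad|\psi'(x)-1|\le Ce^{-m/2}\ \text{ for }|x|\le1/2 .$$

*Proof.* Let $\Lambda(x)=\min\{1,(2-|x|)_+\}$ and
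$$\psi(x)=m^{-2}\sum_{j\in\mathbb Z}\Lambda(j/m^2)\,\sigma(mx-j/m).$$
There are $4m^2-1$ nonzero weights, and they sum to $3$. The symmetry follows from $\sigma(-x)=1-\sigma(x)$.

The Fourier transform of $\sigma'$ is $\pi t/\sinh(\pi t)$. Poisson summation therefore gives
$$\Pi(z):=\frac1m\sum_{j\in\mathbb Z}\sigma'(z-j/m)=1+2\sum_{k\ge1}\frac{2\pi^2km}{\sinh(2\pi^2km)}\cos(2\pi kmz).$$
In particular, $|\Pi-1|+|\Pi'|\le Ce^{-m}$.

Clearly $0\le\psi'(x)\le\Pi(mx)\le C$. Recall that $|\sigma''(z)|\le\sigma'(z)\le e^{-|z|}$. For $|x|\le1/2$,
$$\Pi(mx)-\psi'(x)\le\frac1m\sum_{|j|>m^2}e^{m/2-|j|/m}\le2e^{-m/2}.$$

Finally,
$$\psi''(x)=\sum_j\big(\Lambda(j/m^2)-\Lambda(x)\big)\sigma''(mx-j/m)+m\Lambda(x)\Pi'(mx).$$
Since $\Lambda$ is 1-Lipschitz, the sum is at most $m^{-1}\sum_j|mx-j/m|\,e^{-|mx-j/m|}\le C$ in absolute value. The last term is $O(me^{-m})$. □

The lower bounds use a hidden-direction construction, as in the testing bounds of Diakonikolas et al. (2017) and Canonne et al. (2023). The second estimate below is what lets us pass from testing to directional error.

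**Lemma 5.** *Let $0<\epsilon\le1/2$, and set*
$$a=\frac1{625},\qquad\beta=\sqrt{\log\Big(1+\frac{ap}{4n\epsilon^2}\Big)},\qquad\alpha=\frac{\epsilon\beta}{1-\epsilon}.$$
*For a unit vector $u$, let $\mathbb Q_u=(1-\epsilon)\mathcal N(-\alpha u,I_p)+\epsilon\mathcal N(\beta u,I_p)$. Let $L_u$ be the density of $\mathbb Q_u^{\otimes n}$ with respect to $\mathbb P_0=\mathcal N(0,I_p)^{\otimes n}$. For $u$ uniform on the sphere,*
$$\mathsf{TV}\big(\mathbf E_u\mathbb Q_u^{\otimes n},\mathbb P_0\big)\le\frac1{25},\qquad\mathbf E_{\mathbb P_0}\big\|\mathbf E_u[uL_u]\big\|^2\le\frac{7a}p .$$

*Proof.* Let $m_j=(1-\epsilon)(-\alpha)^j+\epsilon\beta^j$. Then $m_1=0$. Since $\alpha\le\beta$, we also have $|m_j|\le2\epsilon\beta^j$ for $j\ge1$. With $\rho=u^\top u'$, a Gaussian integral gives
$$\mathbf E_{\mathbb P_0}L_uL_{u'}=(1+H(\rho))^n,\qquad H(\rho)=\sum_{j\ge2}\frac{m_j^2\rho^j}{j!}.$$
We have $H(1)\le4\epsilon^2(e^{\beta^2}-1)=ap/n$. Hence
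$$n|H(\rho)|\le ap\rho^2,\qquad n|H(\rho)-H(-\rho)|\le2ap|\rho|^3 .$$

For independent uniform $u,u'$, the overlap $\rho$ is symmetric, and $\mathbf E(p\rho^2)^j\le\mathbf EZ^{2j}$ for every integer $j\ge0$. Therefore
$$\mathbf E_{\mathbb P_0}(\mathbf E_uL_u)^2\le\mathbf Ee^{aZ^2}=(1-2a)^{-1/2}\le1+2a.$$
The total variation distance is thus at most $\frac12\sqrt{2a}\le1/25$.

By symmetry and the mean value theorem,
$$\begin{aligned}\mathbf E_{\mathbb P_0}\|\mathbf E_u[uL_u]\|^2&=\tfrac12\,\mathbf E\,\rho\big[(1+H(\rho))^n-(1+H(-\rho))^n\big]\\&\le ap\,\mathbf E\rho^4e^{ap\rho^2}\le\frac ap\,\mathbf EZ^4e^{aZ^2}=\frac{3a}{p(1-2a)^{5/2}}\le\frac{7a}p .\qquad\square\end{aligned}$$

## B $f$-GAN

### Proof of Theorems 1 and 4

Theorem 1 is the case of Theorem 4 in which $\mathcal G=\{I_p\}$, $\mathcal U$ is the sphere and $d=p$. We prove Theorem 4.

Steps 1–3 are deterministic. Let $Y$ be good, let $X$ be an $\epsilon$-corruption of $Y$, and let $\hat{\mathbb P}=\mathcal N(\hat\theta_n,\hat\Gamma)$ be the fitted generator. Put $\xi=\epsilon+\kappa$ and $\Delta=\|\bar Y-\hat\theta_n\|_{\mathcal U}$. Choose $v\in\mathcal U$ with $v^\top(\bar Y-\hat\theta_n)=\Delta$. By taking $c$ small, we may assume that $\lambda$ and $\kappa$ are small and that $n$ is large.

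**Step 1: a basic inequality.** Define
$$D(\mathbb Q,\mathbb P)=\sup_{V\in\mathcal V_1}\big\{\mathbf E_{\mathbb Q}V-\mathbf E_{\mathbb P}V-\Omega_{\mathbb P}(V)\big\}.$$
We linearize the objective at $V=0$, following Gao et al. (2019) and Wu et al. (2020). We have $f^\star(t)\ge t$, with equality at $t=g(0)$, so $(f^\star)'(g(0))=1$. Thus both $g(x)$ and $f^\star(g(x))$ equal $g(0)+g'(0)x+O(x^2)$ near zero.

Networks in $\mathcal V_\kappa$ are bounded by $\kappa$, and $\Omega$ is homogeneous in the outer weights. The supremum in (6) at a generator $\mathbb P$ therefore equals
$$g'(0)\,\kappa\,D(\hat{\mathbb Q}_n,\mathbb P)+O(\kappa^2),$$
uniformly in $\mathbb P$. It follows that $D(\hat{\mathbb Q}_n,\hat{\mathbb P})\le D(\hat{\mathbb Q}_n,\bar{\mathbb P})+C\kappa$.

Every $V\in\mathcal V_1$ has oscillation at most one, so $|D(\hat{\mathbb Q}_n,\mathbb P)-D(\hat{\mathbb P}_n,\mathbb P)|\le\epsilon$ for all $\mathbb P$. Summing (11) over blocks gives $D(\hat{\mathbb P}_n,\bar{\mathbb P})=0$. Hence
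$$D(\hat{\mathbb P}_n,\hat{\mathbb P})\le2\epsilon+C\kappa .$$
Combining this with (11), we find that whenever $h(v^\top\cdot)\in\mathcal V_1$,
$$\mathbf E_{\bar{\mathbb P}}h(v^\top W)-\mathbf E_{\hat{\mathbb P}}h(v^\top W)\le2\epsilon+C\kappa+\omega_{\bar{\mathbb P}}(h,v)+\omega_{\hat{\mathbb P}}(h,v).\tag{13}$$

**Step 2: a coarse bound.** Take $h(x)=\sigma\big(x-v^\top(\bar Y+\hat\theta_n)/2\big)$. Each penalty in (13) is at most $2\lambda$. Let
$$\mu(x)=\inf_{0\le r\le1}\mathbf E\sigma(x+rZ)-\tfrac12 .$$
Under both generators, $v^\top W$ has variance at most one. So the left side of (13) is at least $2\mu(\Delta/2)$, and for small $c$,
$$2\mu(\Delta/2)\le2\epsilon+C\kappa+4\lambda\le\bar\epsilon+\tfrac12<1 .$$
Since $\mu(x)\ge\frac12-e^{1/2-x}$, this forces $\Delta\le\Delta_0$ for a constant $\Delta_0$ depending only on $\bar\epsilon$.

On $[0,\Delta_0]$ we have $\mu(x)\ge\frac23\sigma'(\Delta_0+1)\,x$, because $\Pr(|Z|\le1)\ge2/3$. Therefore $\Delta\lesssim\xi+\lambda$.

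If $\xi\ge\lambda$, then $\Delta\lesssim\xi\le B_d(\xi)$, as required. From now on assume $\xi<\lambda$. Then $\Delta\le1$, provided $c$ is small.

**Step 3: the sharp bound.** Take $\psi$ from Lemma 4 with $m=\lceil2\log n\rceil$. It has at most $36\log^2n$ units. Also $|\psi'-1|\le C/n\le1/2$ on $[-1/2,1/2]$. For $\tau\ge4$, let
$$h(x)=\tfrac13\,\psi\big((x-v^\top\hat\theta_n)/\tau\big).$$
Then $h(v^\top\cdot)\in\mathcal V_1$, and by symmetry its mean under $\hat{\mathbb P}$ is $1/2$. With $r=\|\Sigma^{1/2}v\|$, the left side of (13) is
$$\frac1{3\tau}\int_0^\Delta\mathbf E\,\psi'\Big(\frac{x+rZ}\tau\Big)\,dx\ \ge\ \frac\Delta{3\tau}\cdot\frac12\Pr(|Z|\le1)\ \ge\ \frac\Delta{9\tau}.$$

Under either generator, the argument of $\psi$ is at most $(1+|Z|)/\tau$ in absolute value. It lies in $[-1/2,1/2]$ unless $|Z|>\tau/4$, which has probability at most $2e^{-\tau^2/32}$. Choosing $a=1/(3\tau)$ in (5) bounds each penalty in (13) by
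$$\frac{C\lambda}\tau\Big(\frac1n+e^{-\tau^2/128}\Big)+\frac{C\lambda^2}{\tau^2}.$$
As $\lambda/n\le\xi$, we obtain
$$\Delta\lesssim\xi\tau+\lambda e^{-\tau^2/128}+\lambda^2/\tau .$$
Set $\tau=\max\big\{\sqrt{128\log(e+\lambda/\xi)},\ \lambda/\sqrt\xi\big\}$. Then
$$\Delta\lesssim\xi\sqrt{\log(e+\lambda/\xi)}+\lambda\sqrt\xi\lesssim B_d(\xi).$$
Together with Lemma 3, this proves (7).

**Step 4: other confidence levels.** Only $e^{-cn}\le\delta<e^{-d}$ remains. Put $t=\log(2/\delta)>d$. Let $M$ be the smallest number of points of $Y$ that must be changed to make it good.

Changing one point changes $M$ by at most one, and $\Pr(M=0)\ge1/2$. The bounded differences inequality gives first $\mathbf EM\le\sqrt{(n\log2)/2}$, and then $M\le\sqrt{2nt}$ with probability at least $1-e^{-t}$. With probability at least $1-\delta$, both this bound and (12) hold.

On that event there is a good sample $Y'$ such that every $\epsilon$-corruption of $Y$ is an $(\epsilon+\sqrt{2t/n})$-corruption of $Y'$. For small $c$, this level is at most $\bar\epsilon':=(\bar\epsilon+1/2)/2$. Apply Steps 1–3 to $Y'$, with $\bar\epsilon'$ in place of $\bar\epsilon$. By (4) and $t>d$,
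$$\|\hat\theta_n-\bar Y'\|_{\mathcal U}\lesssim\xi+\sqrt{t/n}.$$
Moreover, $\|\bar Y'-\bar Y\|_{\mathcal U}\le\lambda+\|\bar Y-\theta\|_{\mathcal U}\lesssim\sqrt{t/n}$. Since $\xi\le B_d(\xi)$, the claim follows. □

### Proof of Corollary 1

Let $t=\log(2/\delta)$. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$|S|/n\le\epsilon':=\epsilon+\sqrt{2\epsilon t/n}+t/n\le2\epsilon+2t/n .$$
For small $c$ we have $\epsilon'\le\bar\epsilon'$. Subadditivity and (4) give
$$B_p(\epsilon'+\kappa)\le2B_p(\epsilon+\kappa)+2B_p(t/n)\lesssim B_p(\epsilon+\kappa)+\sqrt{t/n}.$$
Apply Theorem 1 with $\bar\epsilon'$ and $\delta/2$, and then the triangle inequality for $\mathsf N$. □

## C Lower Bounds

We use the two-point construction of Chen et al. (2018). Let $e_1$ be the first coordinate vector. The laws $\mathcal N(\pm\epsilon e_1,I_p)$ are at total variation distance at most $\epsilon$. So $1-\epsilon$ times the maximum of their densities has mass at most one, and can be completed to a probability distribution. This distribution has the form (1) for both $\theta=\epsilon e_1$ and $\theta=-\epsilon e_1$. We call it the *common law*.

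With $\beta$ as in Lemma 5, we also have
$$\epsilon\sqrt{\log\big(e+p/(n\epsilon^2)\big)}\lesssim\epsilon+\epsilon\beta.\tag{14}$$

### Proof of Theorem 2

Suppose that $\Pr(\|T-\bar Y\|>b)\le1/100$ for every $\theta$ and every Huber contamination of level $\epsilon$. By (14), it suffices to show that $b$ dominates each of $\sqrt{\epsilon p/n}$, $\epsilon\beta$ and $\epsilon$, up to a constant.

When $|S|\sim\mathrm{Bin}(n,\epsilon)$, the Paley–Zygmund inequality and $\epsilon n\ge1$ give $\Pr(|S|\ge\epsilon n/2)\ge1/8$.

**The term $\sqrt{\epsilon p/n}$.** This term comes from the loss of the replaced points, as in the resampling argument of Iverson et al. (2026). Fix any $\mathbb H$. Given $S$ and $X$, the vector $\bar Y$ is Gaussian with covariance $|S|n^{-2}I_p$. By the Anderson and Paley–Zygmund inequalities,
$$\Pr\Big(\|T-\bar Y\|^2\ge\frac{|S|p}{2n^2}\ \Big|\ S,X\Big)\ge\Pr(\chi_p^2\ge p/2)\ge\frac1{12}.$$
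Since $\frac18\cdot\frac1{12}>\frac1{100}$, we get $b\ge\frac12\sqrt{\epsilon p/n}$.

**The term $\epsilon\beta$.** Let $\bar X$ be the mean of the observed points. Without contamination $\bar X=\bar Y$, so $\mathbb P_0(\|T-\bar X\|>b)\le0.01$.

Now draw $u$ uniformly, and take $\theta=-\alpha u$ and $\mathbb H=\mathcal N(\beta u,I_p)$. By Lemma 5, $\|T-\bar X\|>b$ has probability at most $0.05$ in this experiment. Hence
$$\Pr(\|\bar X-\bar Y\|>2b)\le0.06 .$$
Given $u$ and $S$, the variable $u^\top(\bar X-\bar Y)$ is Gaussian with mean $|S|(\alpha+\beta)/n$. It is therefore at least $\epsilon\beta/2$ with probability at least $1/16>0.06$. Thus $b\ge\epsilon\beta/4$.

**The term $\epsilon$.** If $\epsilon<2/\sqrt n$, then $\beta^2\ge\log(1+a/16)$, and the previous bound suffices.

Otherwise, draw $X$ from the common law. By symmetry we may assume $\Pr(e_1^\top T\le0)\ge1/2$. For $\theta=\epsilon e_1$, we have $e_1^\top\bar Y\ge\epsilon/2$ with probability at least $\Phi(1)>0.8$. Both events occur together with probability at least $0.3$, so $b\ge\epsilon/2$. □

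### Proof of Theorem 3

**Upper bound.** By Corollary 1 and (12), we have $\|\hat\theta_n\|\le C$ except with probability $2e^{-cn}$. Corollary 1 also gives, for each unit $u$ and $1\le t\le cn$,
$$\Pr\Big(|u^\top(\hat\theta_n-\theta)|>C\big(B_p(\epsilon)+\sqrt{t/n}\big)\Big)\le3e^{-t}.$$
The error of the truncated estimator is always bounded by a constant. Integrating the tail yields
$$R^2\lesssim B_p(\epsilon)^2+n^{-1}+e^{-cn}\lesssim B_p(\epsilon)^2+n^{-1}.$$

**Lower bound under Huber contamination.** Let $R=R(T)<\infty$. Write $\mathbf E_\theta$ for expectation without contamination. Summing over coordinates gives $\mathbf E_\theta\|T-\theta\|^2\le pR^2$ for $\|\theta\|\le1$. The common law and the triangle inequality in $L^2$ give $R\ge\epsilon$.

Next take $\theta=-\alpha u$ and data from $\mathbb Q_u$. This is allowed, since $\alpha\le2\epsilon\beta\le\sqrt{ap/n}\le1$. Average over $u$, and use Lemma 5 and the Cauchy–Schwarz inequality:
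$$R\ge\mathbf E_u\mathbf E_{\mathbb Q_u^{\otimes n}}\big[u^\top(T+\alpha u)\big]=\alpha+\mathbf E_{\mathbb P_0}\big[T^\top\mathbf E_u[uL_u]\big]\ge\alpha-\sqrt{7a}\,R .$$
Hence $R\ge\epsilon\beta/2$.

The map $\theta\mapsto\mathbf E_\theta T$ is smooth, with divergence
$$J(\theta)=n\,\mathbf E_\theta\big[(\bar X-\theta)^\top(T-\theta)\big].$$
On the unit ball, the bias $\mathbf E_\theta T-\theta$ has norm at most $R$. The ball's ratio of surface area to volume is $p$. By the divergence theorem, the average of $J$ over the ball is therefore at least $p(1-R)$. Fix a point $\theta$ of the ball with
$$J(\theta)\ge p(1-R).\tag{15}$$
The Cauchy–Schwarz inequality gives $J(\theta)\le p\sqrt n\,R$, so $R\ge1/(2\sqrt n)$. With (14), this proves the stated bound in Huber's model.

That bound matches (9) when $\epsilon\ge p/n$ or $p\le\sqrt n$, because then $\sqrt{\epsilon p/n}\le\epsilon+n^{-1/2}$.

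**Lower bound under adaptive contamination.** It remains to obtain the term $\sqrt{\epsilon p/n}$. Keep $\theta$ as in (15). For a unit vector $u$, consider the following adversary. It places each index in $S$ independently with probability $\epsilon$, independently of $Y$. If $S$ is nonempty, it computes $z=|S|^{-1}\sum_{i\in S}(Y_i-\theta)$ and sets
$$X_i=Y_i-z+\|z\|u,\qquad i\in S .$$

Draw $u$ uniformly and independently. Given $S$, the vector $z$ is rotation invariant, and it is independent of the points $Y_i-z$ for $i\in S$ and $Y_i$ for $i\notin S$. Replacing $z$ by $\|z\|u$ thus preserves the law of the sample. So $X\sim\mathcal N(\theta,I_p)^{\otimes n}$, independently of $S$.

Let $U=\sum_{i\in S}(X_i-\theta)$. Then $U=\|U\|u$ and $\mathbf E\|U\|^2=\epsilon np$. Averaging over $S$ and applying the Cauchy–Schwarz inequality gives
$$\epsilon J(\theta)=\mathbf E\big[U^\top(T-\theta)\big]=\mathbf E\big[\|U\|\,u^\top(T-\theta)\big]\le\sqrt{\epsilon np}\;R .$$
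By (15), $R\ge(1-R)\sqrt{\epsilon p/n}$. Since $\epsilon p/n\le1$, we conclude that $R\ge\frac12\sqrt{\epsilon p/n}$. □
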